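# Linear Relaxation Time for the Directed Hypergraph JOINT Model

Claude

*Autonomous unpublished manuscript*

**The Directed Hypergraph JOINT Model of Preti, Fazzone, Petri, and De Francisci Morales fixes the joint degree tensor of a directed hypergraph. They proved that restricted swaps connect this ensemble, without bounding the number of swaps needed to randomize it. We give a sampler that uses the same swaps and has relaxation time $O(|D|)$ for every tensor, where $|D|$ is the number of node–hyperedge incidences. This order is optimal for every tensor whose blocks are at most half full.**

**The sampler mixes in $O(|D|^2\log|D|)$ steps on all inputs. It mixes in $O(|D|\log^2|D|)$ steps when every degree pair shared by two vertices is bounded, however large the other degrees are. The standard swap chains cannot match either the linear or the near-linear bound: on a family with five nodes, their relaxation and mixing times are $\Omega(|D|^2)$.**

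## 1 Introduction

A null model is useful only if it can be sampled. Micro-canonical network models are usually sampled by swapping edges, so one needs to know both that swaps reach the whole ensemble and how many swaps are enough.

Preti et al. [1] introduced the Directed Hypergraph JOINT Model (DHJM) and its sampler NuDHy-JOINT. Adapting an argument of Czabarka et al. [2], they proved that Restricted Parity Swap Operations (RPSOs) connect the ensemble. They chose the number of steps, linear in the size of the input, on empirical grounds.

For joint degree matrices of graphs, Stanton and Pinar [3] studied the mixing time experimentally. Polynomial bounds were obtained for balanced realizations [4] and for two degree classes [5]. When only degrees are prescribed, polynomial mixing was proved for half-regular bipartite graphs [6], and recently for all bipartite graphs by Fu, Qin, and Wang [7] and for all simple graphs by OpenAI [8]. The relaxation bound of [7] is quadratic in the number of entries of the adjacency matrix, and is sharp for their chain. Bounds close to the number of edges are known under regularity or sparsity assumptions [9, 10].

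This work obtains the optimal, linear, relaxation time with joint degree constraints and no assumption on the input. No analysis of the standard chains could give this, because they can wait a quadratic time for two particular hyperedges to meet. We instead select two vertices with probability proportional to the distance between their neighborhoods.

The analysis builds on several earlier ideas. We use pair resamplings [12, 13] and Caputo's squared-generator method [11]. The encoding and harmonic decomposition of three rows come from [7]. The rank-one description of two crossing resamplings, and its summation over a slice, come from [8].

Three ingredients are added here. First, for equal degrees, the three-row inequality of [7] holds with a uniform margin except on one explicit function; this determines a much larger gap inside each degree class. Second, the degree spectra of the two sides have maximal correlation at most $\sqrt{2/3}$, whatever the number of classes. Third, the terms that the squared-generator method normally discards yield a Nash-type inequality. This last step uses induction by conditioning in the spirit of Lu and Yau [14]. Inequalities of this type are a classical route to mixing bounds [15], recently used for matchings in [16].

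## 2 The Null Model and Its Block Form

A directed hypergraph is represented by a directed bipartite graph $G=(L,R,D)$. Here $L$ contains the nodes, $R$ the labeled hyperedges, and the direction of an edge of $D$ records membership in a head or in a tail. The *type* of a vertex is its pair of in- and out-degrees. The JOINT counts the edges of each direction between each left type and each right type.

The state space of [1] consists of all such graphs with given vertex types and a given JOINT. An RPSO replaces edges $u\alpha,v\beta$ of one direction by absent edges $u\beta,v\alpha$ of that direction, provided that $u,v$ or $\alpha,\beta$ have the same type.

We work in a slightly more general setting. A *line* of a matrix is a row or a column. Its *neighbors* are the opposite lines that it meets in a one, and its *degree* is their number.

**Definition 1 (Block model).** Partition the rows into classes, and likewise the columns. Assign a degree $d_A\ge1$ to each class $A$, and an integer $T(A,B)$ to each row class $A$ and column class $B$. The ensemble $\Omega$ consists of the binary matrices in which every line of $A$ has degree $d_A$ and every block $A\times B$ contains $T(A,B)$ ones. We write $\pi$ for its uniform distribution and $|D|$ for the total number of ones.

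The DHJM is a block model. Create a line for each vertex and each direction in which it has an edge. Group the lines by side, type, and direction, and give sum zero to the blocks that mix directions. An RPSO then flips a $2\times2$ checkerboard whose rows, or whose columns, share a class.

Put $m_A=|A|$ and $D_A=m_Ad_A$, so that $\sum_AD_A=2|D|$. The *spectrum* of a line $v$ lists the numbers $c_v(A)$ of its neighbors in each opposite class $A$. A *pair* always means two lines of the same class. For a pair $p$, let $F_p$ be the symmetric difference of its two neighborhoods, and define

$$\delta_p=\tfrac12|F_p|,\qquad W_A=\sum_{p\subseteq A}\delta_p=\tfrac12\sum_v c_v(A)\,(m_A-c_v(A)).$$

Finally, $\Delta$ is the largest degree of a class with at least two lines. We assume $|\Omega|\ge2$, so such a class exists.

## 3 Results

We call the sampler of Section 5 the *distance-weighted swap chain*. It is lazy and symmetric, and each step performs at most one RPSO. We write $t_{\rm rel}$ for the inverse spectral gap and $t_{\rm mix}(\varepsilon)$ for the total variation mixing time from the worst start, with $0<\varepsilon\le1/2$. All implicit constants are absolute.

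### 3.1 Linear Relaxation for Every JOINT

**Theorem 1.** For every block model, and hence for every JOINT, the distance-weighted swap chain satisfies

$$t_{\rm rel}=O(|D|),\qquad t_{\rm mix}(\varepsilon)=O\big(|D|^2\log|D|+|D|\log(1/\varepsilon)\big).$$

### 3.2 Near-Linear Mixing in the Presence of Hubs

**Theorem 2.** For every block model, the distance-weighted swap chain satisfies

$$t_{\rm mix}(\varepsilon)=O\big(\Delta^3|D|\log^2|D|+|D|\log(1/\varepsilon)\big).$$

A vertex whose type is unique does not contribute to $\Delta$. There may be any number of such vertices, with arbitrary degrees.

As an example, suppose that all hyperedges have the same head size and the same tail size, both at most $r$. The node degrees then determine the JOINT, so each node can be placed in a class of its own. The resulting chain mixes in $O(r^3|D|\log^2|D|)$ steps for *every* node degree sequence.

### 3.3 Optimality and Comparison with Other Samplers

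**Proposition 1.**

(i) Every $\pi$-reversible chain that performs at most one swap per step has
$$t_{\rm rel}\ge\frac12\sum_{A,B}T(A,B)\Big(1-\frac{T(A,B)}{m_Am_B}\Big).$$
This is at least $|D|/4$ if every block is at most half full.

(ii) There are JOINTs with five nodes, $\Delta=2$, and arbitrarily large $|D|$ on which NuDHy-JOINT has relaxation and mixing times $\Omega(|D|^2)$. The same holds for the restricted swap chain that picks two edges uniformly, and for every symmetric swap chain that picks its two hyperedges independently of the current state.

The method also bounds the original sampler.

**Corollary 1.** The lazy version of NuDHy-JOINT has $t_{\rm rel}\le6\Delta|D|^2$ and $t_{\rm mix}(1/4)=O(\Delta^3|D|^2\log^2|D|)$.

For any fixed bound $\Delta\ge2$, this determines its worst-case mixing time up to a factor $\log^2|D|$. Laziness is needed: with two nodes and two hyperedges, all of type $(1,1)$, NuDHy-JOINT has period two.

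## 4 Discussion

The swaps of [1] suffice for optimal relaxation, provided that the choice of vertices depends on the current hypergraph. With the original choice, $O(|D|\log|D|)$ steps can leave a simple co-occurrence statistic unchanged with probability tending to one.

We do not prove near-linear mixing for unrestricted $\Delta$. For large $\Delta$, our best bound is that of Theorem 1. We have also not optimized the constants, so the results give orders of growth rather than practical stopping rules.

## 5 Sampling Algorithm

**Algorithm 1 (One step of the distance-weighted swap chain).**

1. With probability $1/2$, do nothing.
2. Otherwise draw a class $A$ with probability $D_A/(2|D|)$. If $W_A=0$, do nothing.
3. Draw an opposite line $v$ with probability proportional to $c_v(A)(m_A-c_v(A))$.
4. Draw uniformly a neighbor $u\in A$ of $v$ and a non-neighbor $u'\in A$ of $v$.
5. Draw uniformly a neighbor $v'$ of $u'$ that is not a neighbor of $u$.
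6. Replace $uv,u'v'$ by $uv',u'v$.

Step 2 weights the classes as in [3], and the successive choice of ones and zeros resembles the Rectangle Loop algorithm [17]. With neighbor lists and counts stored in balanced search trees, a step takes $O(d_A\log|D|)$ time.

Given $A$, the triple $(v,u,u')$ is uniform among $2W_A$ possibilities. A given swap within a pair $p\subseteq A$ arises from two triples, so it has probability $1/(W_A\delta_p)$. The swap changes neither $W_A$ nor $\delta_p$. Hence the transition matrix $P$ is symmetric, and laziness makes it positive semidefinite.

Appendix A proves Theorem 1, Appendix B proves Theorem 2 and Corollary 1, and Appendix C proves Proposition 1.

## References

1. G. Preti, A. Fazzone, G. Petri, G. De Francisci Morales, A higher-order lens for social systems, arXiv:2402.18470 (2024).
2. É. Czabarka, A. Dutle, P. L. Erdős, I. Miklós, On realizations of a joint degree matrix, *Discrete Appl. Math.* **181** (2015).
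3. I. Stanton, A. Pinar, Constructing and sampling graphs with a prescribed joint degree distribution, *J. Exp. Algorithmics* **17** (2012).
4. P. L. Erdős, I. Miklós, Z. Toroczkai, A decomposition based proof for fast mixing of a Markov chain over balanced realizations of a joint degree matrix, arXiv:1307.5295 (2013).
5. G. Amanatidis, P. Kleer, Rapid mixing of the switch Markov chain for strongly stable degree sequences and 2-class joint degree matrices, arXiv:1803.01338 (2018).
6. I. Miklós, P. L. Erdős, L. Soukup, Towards random uniform sampling of bipartite graphs with given degree sequence, *Electron. J. Combin.* **20** (2013).
7. W. Fu, Q. Qin, G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636 (2026).
8. OpenAI, Polynomial mixing of the switch chain for every graphical degree sequence, preprint, github.com/openai/math (2026).
9. K. Tikhomirov, P. Youssef, Sharp Poincaré and log-Sobolev inequalities for the switch chain on regular bipartite graphs, *Probab. Theory Relat. Fields* **185** (2023).
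10. S. J. Robertson, Mixing times of switch chains via high-dimensional expansion, arXiv:2610.09506 (2026).
11. P. Caputo, On the spectral gap of the Kac walk and other binary collision processes, *ALEA* **4** (2008).
12. N. D. Verhelst, An efficient MCMC algorithm to sample binary matrices with fixed marginals, *Psychometrika* **73** (2008).
13. G. Strona *et al.*, A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals, *Nat. Commun.* **5** (2014).
14. S. L. Lu, H.-T. Yau, Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics, *Commun. Math. Phys.* **156** (1993).
15. P. Diaconis, L. Saloff-Coste, Nash inequalities for finite Markov chains, *J. Theoret. Probab.* **9** (1996).
16. T. Miao, Y. Yin, Sampling matchings in near-linear time, arXiv:2609.21936 (2026).
17. G. Wang, A fast MCMC for the uniform sampling of binary matrices with fixed margins, arXiv:1904.03836 (2019).
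18. H. J. Ryser, Combinatorial properties of matrices of zeros and ones, *Canad. J. Math.* **9** (1957).
19. Y. Filmus, An orthogonal basis for functions over a slice of the Boolean hypercube, *Electron. J. Combin.* **23** (2016).
20. S. Karlin, A. Novikoff, Generalized convex inequalities, *Pacific J. Math.* **13** (1963).
21. D. A. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (AMS, 2017).

# Supplementary Material

## A Proofs

### A.1 Resampling Operators

Inner products are taken in $L^2(\pi)$, and operators are compared as quadratic forms. Statements about rows also hold for columns. We use two classical facts.

- **Ryser's theorem [18].** Swaps connect the binary matrices with given row and column sums.
- **The slice decomposition [19].** The functions on the $k$-subsets of an $n$-set split into orthogonal irreducible $S_n$-modules $\mathcal V_r$, $0\le r\le\min(k,n-k)$, of dimension $\binom nr-\binom n{r-1}$. The module $\mathcal V_r$ is spanned by the *products of order $r$*,
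$$\chi(S)=\prod_{i=1}^r\big(\mathbf 1[a_i\in S]-\mathbf 1[a_i'\in S]\big),$$
formed from $2r$ distinct elements. The polynomials of degree at most $r$ form $\mathcal V_0\oplus\dots\oplus\mathcal V_r$. The Laplacian of the Johnson graph acts on $\mathcal V_r$ as $r(n+1-r)$.

For a set $S$ of rows in one class, an *$S$-fiber* is a maximal subset of $\Omega$ whose members agree outside $S$. A $p$-fiber is a copy of the $\delta_p$-subsets of $F_p$. Let $E_p$ average over $p$-fibers, and let $\Pi_A$ average over $A$-fibers. Put

$$h_p=I-E_p,\qquad H_A=\sum_{p\subseteq A}h_p.$$

The $h_p$ are orthogonal projections, and they commute for disjoint row pairs. The Laplacian $L_p$ of the swaps within $p$ satisfies $L_p\ge2\delta_ph_p$. Section 5 therefore gives

$$I-P=\frac1{4|D|}\sum_A\sum_{p\subseteq A}\frac{D_A}{W_A\delta_p}L_p\ \ge\ \frac1{2|D|}\sum_A\frac{D_A}{W_A}H_A.\tag{1}$$

Here $W_A$ is constant on $A$-fibers, and terms with a zero denominator are omitted.

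Let $H_{\rm row}=\sum H_A$ and $\Pi_{\rm row}=\prod\Pi_A$, over the row classes, and define $H_{\rm col},\Pi_{\rm col}$ likewise. Thus $\Pi_{\rm row}$ is conditional expectation given all column spectra. By Ryser's theorem, $\Pi_A$ projects onto $\ker H_A$, and $\Pi_{\rm row}$ onto $\ker H_{\rm row}$.

We recall the connectivity result for arbitrary block models.

**Lemma 1 ([1, 2]).** The kernel of $H_{\rm row}+H_{\rm col}$ consists of the constants.

*Proof.* A function $f$ in the kernel is determined by the row spectra, and also by the column spectra. In any connected component of $\Omega$, choose a matrix minimizing the sum of the squares of all spectrum entries.

Suppose that $c_u(B)\ge c_{u'}(B)+2$ for a pair $\{u,u'\}$. Then $c_u(B')<c_{u'}(B')$ for some $B'$, and a swap within this pair decreases the sum. So the minimizer is *balanced*: within each block, the row sums differ by at most one, as do the column sums.

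Given balanced $x$ and $y$, permute the columns of each block of $x$ separately to match the column sums of that block in $y$. The result lies in $\Omega$, with the row spectra of $x$ and the column spectra of $y$. Hence $f(x)=f(y)$. ∎

### A.2 Three Rows of Equal Degree

Consider a $p$-fiber with $\delta_p=2$. A row with two ones in $F_p$ has a *split*, the unordered partition of $F_p$ into its ones and its zeros. There are three splits, and the two rows of $p$ always have the same one. A third row of the class is *neutral* if it agrees with them outside $F_p$. When $\delta_p\ne2$, no row is called neutral.

For a split $\sigma$, let $\psi_\sigma$ be a unit vector on the fiber that vanishes where $p$ has split $\sigma$ and takes opposite constant values on the other two splits. Note that $|\langle\psi_\sigma,\psi_{\sigma'}\rangle|=1/2$ for $\sigma\ne\sigma'$.

**Lemma 2.** Let $\tau$ be three rows of one class, and let $H_\tau=\sum_{p\subset\tau}h_p$. On each $\tau$-fiber, all nonzero eigenvalues of $H_\tau$ exceed $7/6$, except possibly for a simple eigenvalue $1$. If $\psi$ is its eigenfunction, then $h_p\psi$ vanishes on a $p$-fiber unless the third row is neutral. In that case $h_p\psi$ is a multiple of $\psi_\sigma$, where $\sigma$ is the split of the third row.

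*Proof.* Let $U$ and $V$ be the columns with sums $1$ and $2$ in $\tau$. Let $U_i\subseteq U$ hold the ones of row $i$, and $V_i\subseteq V$ its zeros. Equal degrees make $e=|U_i|-|V_i|$ independent of $i$. After complementing if necessary, $e\ge0$. Put $y_i=|V_i|$.

The rows are exchangeable, so $Kg=\mathbb E[g(\text{row }2)\mid\text{row }1]$ defines a self-adjoint operator on functions of one row. We have $3I-H_\tau=\sum_i\mathbb E[\,\cdot\mid\text{row }i]$. The nonzero eigenvalues of this sum are those of the Gram operator

$$(g_i)_i\mapsto\Big(g_i+K\sum_{j\ne i}g_j\Big)_i.$$

Each eigenfunction $Kg=\kappa g$ contributes $1+2\kappa$, through $\sum_ig(\text{row }i)$, and $1-\kappa$. Positivity gives $\kappa\ge-1/2$, so $1-\kappa\le3/2$. Since $2-2/\sqrt6>7/6$, it suffices to identify the nonconstant $g$ with $\kappa>1/\sqrt6$.

Given row 1, put $s=|V|-y_1$ and $\delta=s+e$. Rows 2 and 3 differ in $s+2e$ columns of $U$ and $s$ columns of $V$, and row 2 has ones in a uniform $\delta$-subset of these *free* columns. Hence $y_2$ has law

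$$\nu_s(z)\propto a(z)a(s-z),\qquad a(n)=\frac1{n!\,(n+e)!},\qquad 0\le z\le s.$$

Functions of row 1 are spanned by those of the form $\varphi(y_1)\chi(U_1)\chi'(V_1)$, where $\chi,\chi'$ are products of orders $r,r'$. We restrict $\varphi$ to the interval of $y_1$ on which $\chi\chi'$ is not identically zero. Then

$$K(\varphi\chi\chi')=(-1)^{r+r'}(Q\varphi)\chi\chi',\qquad Q\varphi=\mathbb E[\varphi(y_2)\mathbf 1_{\mathcal E}\mid y_1].$$

Here $\mathcal E$ is the event that row 2 has ones in $r$ specified free columns of $U$ and zeros in $r'$ specified free columns of $V$.

To see this, suppose first that some factor vanishes on row 1. Exchanging its two columns fixes row 1 and reverses the sign, so the conditional mean is zero. Otherwise each factor involves exactly one free column, and on row 2 it either vanishes or has the opposite sign.

Each $\chi\chi'$ thus gives an invariant subspace, and these can be examined separately.

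*Case $\max(r,r')\ge2$.* The row sums of $Q$ are at most $(\delta-1)/(2(2\delta-1))<1/4$, so $|\kappa|<1/4$.

*Case $r=r'=1$.* The row sums equal $\delta/(2(2\delta-1))$. This is at most $1/3$ unless $\delta=1$, when it is $1/2$. If $\delta=1$, then $e=0$ and $\mathcal E$ forces $y_2=1$, so the next value of $\delta$ is $|V|-1$. Unless $|U|=|V|=2$, the row sums of $Q^2$ are therefore at most $1/6$, and $|\kappa|\le1/\sqrt6$.

If $|U|=|V|=2$, there is one such function $g=\chi\chi'$ up to scale, and $\kappa=1/2$. Let $\psi=\sum_ig(\text{row }i)$. Given row 3, $\psi$ is constant if $y_3\ge1$. If $y_3=0$, row 3 is neutral with split $\sigma=\{U,V\}$, and $\psi=2g(\text{row }1)$ is a multiple of $\psi_\sigma$.

*Case $r+r'=1$.* Now $2Q$ is a Markov kernel. Its law is $\nu_s(z)$ reweighted by $z+e$ or by $z$. It is stochastically increasing in $s$, because $a(s+1-z)/a(s-z)$ increases with $z$. The two means are

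$$\frac s2+\frac{s}{2(2\delta-1)}\qquad\text{and}\qquad\frac{s+1}2-\frac{s-1}{2(2\delta-1)}.$$

When $s$ grows by one within its range, each mean grows by at most $2/3$. So $2Q$ contracts Lipschitz constants by $2/3$. A constant $\varphi$ gives $\kappa=-1/2$, and a nonconstant one gives $|\kappa|\le1/3$.

*Case $r=r'=0$.* The mean of $\nu_s$ is $s/2$, so affine eigenfunctions have $\kappa\in\{1,-1/2\}$. The signed measure $\gamma=\nu_{s+1}-2\nu_s+\nu_{s-1}$ annihilates affine functions. It is positive at $s+1$, and for $n=s-z\ge0$,

$$\frac{\gamma(z)}{\nu_s(z)}=\frac{C_1}{(n+1)(n+1+e)}+C_2\,n(n+e)-2,\qquad C_1,C_2>0.$$

This is convex in $n$, so $\gamma$ is negative exactly on an interval. It follows that $\gamma(\varphi)\ge0$ for convex $\varphi$, by subtracting the chord through the ends of that interval, or a supporting line if it is a single point. This is the sign-change argument of [20].

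If the second differences of $\varphi$ lie in $[-1,1]$, then $z^2/2\pm\varphi$ are convex. Hence

$$|\gamma(\varphi)|\le\gamma(z^2/2)=\tfrac14+\tfrac12(v_{s+1}-2v_s+v_{s-1}),$$

where the hypergeometric variance is

$$v_s=\frac{\delta^2-e^2}{4(2\delta-1)}=\frac{2\delta+1}{16}+\frac{1-4e^2}{16(2\delta-1)}.$$

For $e\ge1$ this is concave in $s$. For $e=0$ its second differences are at most $1/30$. So $Q$ contracts second differences by $4/15$, and non-affine eigenfunctions have $|\kappa|\le4/15$. ∎

### A.3 One Degree Class

Define $S_A(f)=\sum\langle h_pf,h_{p'}f\rangle$, summed over ordered choices of $p,p'\subseteq A$ with $p\cap p'\neq\varnothing$, including $p=p'$.

**Lemma 3.** There is an absolute constant $c_0\in(0,1)$ such that, on every $A$-fiber,

$$S_A(f)\ge\max\{1,c_0W_A/D_A\}\,\langle f,H_Af\rangle,\tag{2}$$

$$H_A\ge\max\{1,c_0W_A/D_A\}\,(I-\Pi_A).\tag{3}$$

*Proof.* Disjoint pairs contribute nonnegative terms to $\|H_Af\|^2$, so $\|H_Af\|^2\ge S_A(f)$. Thus (2) implies (3).

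To prove (2), drop the index $A$ and use counting measure on the fiber. Put $\mathcal D=\langle f,Hf\rangle$ and $\rho=W/(md)<m/2$. Let $f_\tau$ be the projection of $f$ onto the eigenvalue-$1$ space of $H_\tau$. By Lemma 2,

$$S(f)-\mathcal D=\sum_\tau\big(\|H_\tau f\|^2-\langle f,H_\tau f\rangle\big)\ge\frac16\sum_p\sum_{\tau\supset p}\|h_pf-h_pf_\tau\|^2.\tag{4}$$

In particular $S(f)\ge\mathcal D$. Let $k=\lfloor\eta\rho\rfloor$, where $\eta<1/10$ is a constant chosen below. Taking $c_0\le\eta$, we may assume $k\ge1$.

*Most fibers contribute fully.* Fix a $p$-fiber, and let $g$ be the restriction of $h_pf$ to it. In the inner sum of (4), a non-neutral third row contributes $\|g\|^2$. A neutral row with split $\sigma$ contributes at least $\|g\|^2-\langle g,\psi_\sigma\rangle^2$. Two neutral rows with different splits together contribute at least $\|g\|^2/2$.

Let $\sigma$ be a most frequent split among the neutral rows. Call the fiber *special* if fewer than $k$ of the $m-2$ other rows fail to be neutral with split $\sigma$.

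If the fiber is not special, match the rows of the second most frequent split to rows of split $\sigma$. Together with the non-neutral rows, these give at least $k\|g\|^2/4$. If it is special, at least $m-2-k\ge k$ rows are neutral with split $\sigma$. Therefore

$$S(f)\ge\mathcal D+\frac k{24}(\mathcal D-Z),\qquad Z=\sum_{\text{special fibers}}\langle f,\psi_\sigma\rangle^2.\tag{5}$$

*Special fibers can be bypassed.* A *link* is a set $\{x,x'\}$ of two states in a common pair fiber with $\delta_p=2$. Such a fiber has six states, so

$$\sum_{\text{links}}(f(x)-f(x'))^2\le6\mathcal D.$$

Mark the links of a special fiber whose ends have opposite, nonzero values of $\psi_\sigma$. By Cauchy–Schwarz, $Z\le\sum_{\text{marked}}(f(x)-f(x'))^2$.

In a special fiber, the neutral rows of split $\sigma$ are copies of two vectors $X,X'$, complementary on $F_p$. Let their multiplicities be $\alpha$ and $\beta$. At most $k+1$ rows remain, including those of $p$, so $W\le2\alpha\beta+(k+1)md$. Since $k+1\le\rho/2$ and $d\ge2$,

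$$\alpha\beta\ge\rho m/2\ge\rho^2,\qquad\min(\alpha,\beta)\ge\rho/2>k+4.$$

For a marked link $\{x,x'\}$, choose a pair $q$ consisting of a copy of $X$ and a copy of $X'$. Replace these two rows by a fixed arrangement with another split, in both $x$ and $x'$. This gives $\alpha\beta$ paths $x,\tilde x,\tilde x',x'$, each with three links.

A given link lies on $O(k^2)$ of all these paths. Indeed, in every state on a path, $X$ and $X'$ are the two most frequent rows, and at most $k+3$ rows differ from both. The link and its position determine one of $p,q$. The other consists of two of these $k+3$ rows, after which only boundedly many paths are possible.

Apply Cauchy–Schwarz along each path and average over $q$. This gives $Z=O(k^2/\rho^2)\,\mathcal D=O(\eta^2)\,\mathcal D$. Choose $\eta$ so that $Z\le\mathcal D/2$. Then (5) gives $S(f)\ge(1+k/48)\mathcal D\ge\eta\rho\mathcal D/48$. ∎

### A.4 Rows Against Columns

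The next two lemmas adapt the disjoint-pair calculation of [8]. Equal degrees provide the explicit constants that we need.

Let $p$ be a row pair and $q$ a column pair. For a $p$-fiber $\Phi$ with $q\subseteq F_p$ and $\delta=\delta_p\ge2$, put

$$\theta_\Phi=\frac{\delta-1}{2\delta-1}.$$

This is the probability on $\Phi$ that one row of $p$ has ones in both columns of $q$. Let $e_{\Phi,q}$ be the indicator of this event, centered on $\Phi$ and normalized to a unit vector. Define

$$R_{p,q}(f)^2=\sum_\Phi\theta_\Phi\langle f,e_{\Phi,q}\rangle^2,$$

and define $R_{q,p}$ symmetrically. Let $J_{p,q}$ project onto the intersection of the ranges of $h_p$ and $h_q$.

**Lemma 4.** For all $f,g$,

$$\big|\langle h_pf,h_qg\rangle-\langle J_{p,q}f,J_{p,q}g\rangle\big|\le R_{p,q}(f)\,R_{q,p}(g).$$

Moreover, $h_p$ and $h_q$ commute on the set where the submatrix $p\times q$ is zero.

*Proof.* Partition $\Omega$ into cells by recording the entries outside the four lines, the sum over $p$ of each column outside $q$, and the sum over $q$ of each row outside $p$. Both projections preserve the cells.

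A member of a cell is a triple $(b,\xi,\zeta)$. Here $b$ is the $2\times2$ submatrix, $\xi$ is the rest of the two rows, and $\zeta$ is the rest of the two columns. The number $n$ of ones in $b$ is fixed. The only further constraints are that $\xi$ completes the row sums of $b$ and $\zeta$ completes its column sums.

If $n\ne2$, the row sums and column sums of $b$ can be chosen independently and determine $b$. The cell is then a product on whose two factors $E_p$ and $E_q$ act. They commute, so $h_ph_q=J_{p,q}$ there.

Let $n=2$. Averaging over $\xi$ given $(b,\zeta)$ commutes with both $E_p$ and $E_q$, and $E_p$ vanishes on its kernel. The symmetric statement holds for $\zeta$. So the projections commute on the orthogonal complement of the functions of $b$.

Let $\mathsf c,\mathsf r,\mathsf s$ be the events that $b$ is a checkerboard, a full row, or a full column. Because degrees are equal within each pair, $\mathsf c$ is nonempty and the two patterns of each kind are equally likely. The three differences between their indicators are common eigenvectors of $h_p$ and $h_q$.

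On the remaining span of $\mathbf 1_{\mathsf c},\mathbf 1_{\mathsf r},\mathbf 1_{\mathsf s}$, the operators $h_p,h_q$ project onto

$$e_p=\mathbf 1_{\mathsf r}-\theta_p\mathbf 1_{\mathsf r\cup\mathsf c},\qquad e_q=\mathbf 1_{\mathsf s}-\theta_q\mathbf 1_{\mathsf s\cup\mathsf c}.$$

Here $\theta_p=(\delta_p-1)/(2\delta_p-1)$ and $\theta_q$ are evaluated on $\mathsf c$. If either is zero, this subspace contributes nothing. Otherwise

$$\|e_p\|^2=\theta_p\pi(\mathsf c),\qquad\|e_q\|^2=\theta_q\pi(\mathsf c),\qquad\langle e_p,e_q\rangle=\theta_p\theta_q\pi(\mathsf c).$$

The cosine between the two vectors is $\sqrt{\theta_p\theta_q}<1$. So $J_{p,q}$ vanishes on this subspace, and its contribution to $\langle h_pf,h_qg\rangle$ is

$$\sqrt{\theta_p}\,\frac{\langle f,e_p\rangle}{\|e_p\|}\cdot\sqrt{\theta_q}\,\frac{\langle g,e_q\rangle}{\|e_q\|}.$$

The vector $e_p$ lies in the span of the orthonormal vectors $e_{\Phi,q}$ of this cell, all with $\theta_\Phi=\theta_p$. The same holds for $e_q$. Cauchy–Schwarz over the cells finishes the proof. ∎

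Call a $p$-fiber *critical* if $\delta_p=2$ and $F_p$ lies within one class.

**Lemma 5.** For every $p$-fiber $\Phi$,

$$\sum_q\theta_\Phi\langle f,e_{\Phi,q}\rangle^2\le\begin{cases}\|\mathbf 1_\Phi h_pf\|^2&\text{if }\Phi\text{ is critical},\\[2pt] \frac23\|\mathbf 1_\Phi h_pf\|^2&\text{otherwise}.\end{cases}$$

*Proof.* The sum is empty unless $\delta=\delta_p\ge2$. First extend it to all two-element subsets of $F_p$. Each $e_{\Phi,q}$ has degree two, has mean zero, and is invariant under complementation, so it lies in $\mathcal V_2$.

The sum of the projections onto these vectors commutes with the permutations of $F_p$. By irreducibility and a trace computation, it acts on $\mathcal V_2$ as $\binom{2\delta}2/\dim\mathcal V_2=(2\delta-1)/(2\delta-3)$. Multiplying by $\theta_\Phi$ gives the constant $(\delta-1)/(2\delta-3)$. This is $1$ for $\delta=2$ and at most $2/3$ for $\delta\ge3$.

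Now let $\delta=2$ and let $\Phi$ be non-critical. Either there are at most two pairs $q$, giving at most $2\theta_\Phi=2/3$, or the pairs form a triangle. The vector $e_{\Phi,q}$ depends only on the split $\{q,F_p\setminus q\}$, so a triangle gives exactly half of the extended sum. ∎

**Lemma 6.** On functions of mean zero, $\|\Pi_{\rm row}\Pi_{\rm col}\|\le\sqrt{2/3}$. Consequently $\sum_A(I-\Pi_A)\ge\frac16I$ on these functions.

*Proof.* Let $f$ be in the range of $\Pi_{\rm col}$, so that it depends only on the row spectra. Then $J_{p,q}f=0$ for all $p,q$. Also, $f$ is constant on every critical fiber of a row pair, since the row spectra are constant there. Lemmas 4 and 5 give, for every $g$,

$$\langle H_{\rm row}f,H_{\rm col}g\rangle^2\le\tfrac23\langle f,H_{\rm row}f\rangle\langle g,H_{\rm col}g\rangle\le\tfrac23\|H_{\rm row}f\|^2\|H_{\rm col}g\|^2.$$

The second inequality holds because, by (3), the nonzero eigenvalues of both operators are at least one. As $H_{\rm col}g$ ranges over the whole range of $I-\Pi_{\rm col}$, we obtain

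$$\|\Pi_{\rm col}H_{\rm row}f\|^2\ge\tfrac13\|H_{\rm row}f\|^2.$$

By Lemma 1, $\Pi_{\rm col}H_{\rm row}$ is positive definite on the mean-zero part of the range of $\Pi_{\rm col}$. Every $\varphi$ in that space can therefore be written as $\Pi_{\rm col}H_{\rm row}f$, and

$$\|\varphi\|^2=\langle(I-\Pi_{\rm row})\varphi,H_{\rm row}f\rangle\le\sqrt3\,\|(I-\Pi_{\rm row})\varphi\|\,\|\varphi\|.$$

Hence $\|\Pi_{\rm row}\varphi\|^2\le\frac23\|\varphi\|^2$, which is the first claim. It implies $\Pi_{\rm row}+\Pi_{\rm col}\le(1+\sqrt{2/3})I\le\frac{11}6I$ on mean-zero functions. The $\Pi_A$ on one side commute, so $\sum_A(I-\Pi_A)\ge2I-\Pi_{\rm row}-\Pi_{\rm col}$. ∎

**Proof of Theorem 1.** An $A$-fiber with $W_A=0$ is a single state. So (1), (3), and Lemma 6 give, on mean-zero functions,

$$I-P\ge\frac{c_0}{2|D|}\sum_A(I-\Pi_A)\ge\frac{c_0}{12|D|}I.$$

For a lazy symmetric chain, $t_{\rm mix}(\varepsilon)\le\lceil t_{\rm rel}\log(|\Omega|/\varepsilon)\rceil$ [21]. The matrix has at most $|D|^2$ entries, so $|\Omega|\le|D|^{2|D|}$. ∎

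## B Convergence

We bound $\|f\|_2/\|f\|_1$ in terms of the energy of $f$. The idea is that applying some $h_p$, and then conditioning on the lines around $p$, lowers the normalized energy by a constant while revealing only $O(\Delta^2\log|D|)$ bits.

### B.1 Weights and Refinements

For a class with $m_A\ge2\Delta$, put

$$t_A=\sum_v\min\{c_v(A),\,m_A-c_v(A)\}.$$

If $v$ is alone in its class, $c_v(A)$ is a prescribed block sum. Otherwise $c_v(A)\le\Delta\le m_A/2$. So $t_A$ and the set of $v$ with $c_v(A)>m_A/2$ do not depend on the state. It follows that any two states differ in at most $2t_A$ entries of the lines of $A$. Also,

$$m_At_A/4\le W_A\le m_At_A/2.\tag{6}$$

Let $\Gamma=24/c_0$. Call $A$ *large* if $m_A\ge2\Delta$ and $t_A\ge\Gamma d_A$. Put $w_A=\Gamma d_A/t_A\le1$ for large classes and $w_A=1$ for the others. For $p\subseteq A$, write $w_p=w_A$, and let $\mathcal H=\sum_pw_ph_p$.

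If $m_A\ge2\Delta$, then (6) gives $D_A/W_A\ge2w_A/\Gamma$. Otherwise $D_A/W_A\ge2/m_A\ge1/\Delta$. By (1),

$$I-P\ge\frac{\mathcal H}{2\Gamma\Delta|D|}.\tag{7}$$

Let $Y$ be a set of lines containing all lines that are alone in their class. A *refinement at $Y$* makes each line of $Y$ a class of its own and prescribes feasible sums for the resulting blocks, consistent with the original ones. It is again a block model, so the lemmas of Appendix A apply to it. In a refinement, norms use its own uniform distribution, and $\mathcal H$ includes only the surviving pairs, with their original weights.

Put $\ell=\log(|D|^2+1)$.

**Lemma 7.** Consider a refinement at $Y$, and let $Y'\supseteq Y$. Suppose that any two of its states differ in at most $k$ entries of the lines in $Y'\setminus Y$. Then every refinement $\omega$ at $Y'$ inside it has probability at least $e^{-6k\ell}$.

*Proof.* Take any state $x$. Its block sums for the finer partition differ from those of $\omega$ by at most $2k$ in total. Correct them by flipping at most $2k$ entries.

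Every class of the finer partition now has the right total degree, and the row degrees have total error at most $2k$. While some row has excess degree, move a one from it to a deficient row of the same class, within a column. This preserves block sums and column degrees, and changes at most $2k$ entries in all. Then repair the columns in the same way.

Thus every state is within Hamming distance $6k$ of $\omega$. A ball of that radius contains at most $e^{6k\ell}$ matrices. ∎

### B.2 Keeping the Disjoint Terms

Call a refinement *tame* if every large class $A$ satisfies $A\subseteq Y$ or $|A\cap Y|\le t_A/(8d_A)$. Let $\iota_{p,p'}$ indicate that $p'$ contains no line of $p$ and no neighbor of a line of $p$. Define

$$\mathcal R(f)=\sum_{p,p'}w_pw_{p'}\|\iota_{p,p'}h_{p'}h_pf\|^2.$$

**Lemma 8.** In every tame refinement, $\|\mathcal Hf\|^2\ge\mathcal R(f)+\frac13\langle f,\mathcal Hf\rangle$.

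*Proof.* Expand the square. Disjoint pairs on the same side contribute exactly their terms of $\mathcal R(f)$.

Next consider intersecting pairs. If $A\not\subseteq Y$ is large, then (6) and tameness give

$$W_{A\setminus Y}\ge W_A-|A\cap Y|m_Ad_A\ge m_At_A/8.$$

Hence $c_0W_{A\setminus Y}/D_{A\setminus Y}\ge3/w_A$. By (2), the intersecting terms supply at least $3w_p\|h_pf\|^2$ for each pair $p$ from a large class, and at least $\|h_pf\|^2$ for every other pair.

Now let $p$ be a row pair and $q$ a column pair. Let $O_{p,q}f=(f-f\circ s)/2$, where $s$ flips $p\times q$ if it is a checkerboard and does nothing otherwise. The range of this projection lies in the range of $J_{p,q}$, and is supported where $\iota_{p,q}=0$. By Lemma 4,

$$\langle h_pf,h_qf\rangle\ge\|\iota_{p,q}h_qh_pf\|^2+\|O_{p,q}f\|^2-R_{p,q}(f)R_{q,p}(f).$$

The first term supplies the rest of $\mathcal R(f)$. For the last term, use

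$$2w_pw_qR_{p,q}R_{q,p}\le z\,w_p^2R_{p,q}^2+z^{-1}w_q^2R_{q,p}^2.$$

Take $z=2$ if only $p$ comes from a large class, $z=1/2$ if only $q$ does, and $z=1$ otherwise. Charge the two summands to $p$ and $q$. If neither class is large, also credit each of $p$ and $q$ with $\|O_{p,q}f\|^2$.

By Lemma 5, a pair from a large class is charged at most $2w_p^2\|h_pf\|^2$. This leaves at least $w_p\|h_pf\|^2$.

For any other pair, consider each fiber $\Phi$. A non-critical fiber is charged at most $\frac23\|\mathbf 1_\Phi h_pf\|^2$. A critical fiber with $F_p$ in a large class is charged at most $\frac12\|\mathbf 1_\Phi h_pf\|^2$. Any remaining critical fiber is charged at most $\|\mathbf 1_\Phi h_pf\|^2$, but receives the credit

$$\sum_{q\subseteq F_p}\|\mathbf 1_\Phi O_{p,q}f\|^2=\tfrac12\langle\mathbf 1_\Phi f,L_pf\rangle\ge2\|\mathbf 1_\Phi h_pf\|^2.$$

At least $\frac13\|h_pf\|^2$ remains in all. ∎

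### B.3 A Nash-Type Inequality

For $f\ne0$, define

$$N(f)=\log\frac{\|f\|_2}{\|f\|_1},\qquad\lambda(f)=\frac{\langle f,\mathcal Hf\rangle}{\|f\|_2^2}.$$

**Lemma 9.** With $\Lambda=1400\Delta^2\ell$, every nonzero $f$ on $\Omega$ satisfies $N(f)\le\Lambda\lambda(f)$.

*Proof.* We first record how $N$ behaves under conditioning. Suppose that a partition has parts $\omega$ of probability at least $e^{-2\beta}$, and put $\nu_f(\omega)=\|\mathbf 1_\omega f\|_2^2/\|f\|_2^2$. Omitting the parts where $f$ vanishes,

$$e^{-N(f)}=\sum_\omega\sqrt{\pi(\omega)\nu_f(\omega)}\,e^{-N(f|_\omega)}.$$

Since $\sqrt{\nu_f}\ge\nu_f$, Jensen's inequality gives

$$N(f)\le\beta+\sum_\omega\nu_f(\omega)N(f|_\omega).\tag{8}$$

We prove by downward induction on $|Y|$ that, in every refinement at $Y$,

$$N(f)\le\Lambda\lambda(f)+b(Y),\qquad b(Y)=48\Delta\ell\sum_{\substack{A\text{ large}\\A\not\subseteq Y}}|A\cap Y|.\tag{9}$$

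For the original model $b(Y)=0$, so (9) implies the lemma. If $Y$ contains all lines, there is one state and (9) is trivial.

*The refinement is not tame.* Take a large $A\not\subseteq Y$ with $|A\cap Y|>t_A/(8d_A)$, and partition into refinements at $Y\cup A$. By Lemma 7 with $k=2t_A$, we may use (8) with

$$\beta=6t_A\ell\le48\Delta\ell|A\cap Y|=b(Y)-b(Y\cup A).$$

Refining only removes terms from $\mathcal H$, so $\sum_\omega\nu_f(\omega)\lambda(f|_\omega)\le\lambda(f)$. The induction hypothesis gives (9).

*The refinement is tame.* It suffices to treat a maximizer $f$ of $N-\Lambda\lambda$ on the unit sphere of $L^2$. Write $\lambda=\lambda(f)$.

By Lemmas 1 and 8, $\mathcal H$ has gap at least $1/3$. If $\lambda\le1/6$, then $\|f\|_1^2\ge(\mathbb Ef)^2\ge1-3\lambda$. Hence $N(f)\le3\lambda$, and (9) holds. Assume now that $\lambda>1/6$.

The Markov semigroup $f_s=e^{-s\mathcal H}f$ does not increase the $L^1$ norm. By maximality, $\log\|f_s\|_2-\Lambda\lambda(f_s)$ therefore has nonpositive derivative at $s=0$. That is,

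$$-\lambda+2\Lambda\big(\|\mathcal Hf\|_2^2-\lambda^2\big)\le0.$$

Together with Lemma 8, this gives

$$\frac{\mathcal R(f)}\lambda\le\lambda+\frac1{2\Lambda}-\frac13\le\lambda-\frac16.\tag{10}$$

For each pair $p$, partition the states as follows. Add to $Y$ the lines of $p$ and all their current neighbors, and record the resulting block sums. These sums determine the two lines of $p$, so every part is an entire refinement.

At most $2\Delta+2\le4\Delta$ lines are added, each of degree at most $\Delta$. So Lemma 7 applies with $k=8\Delta^2$, we may take $\beta=24\Delta^2\ell$, and $b$ increases by at most $192\Delta^2\ell$. The surviving pairs are exactly those with $\iota_{p,p'}=1$. When $h_pf\ne0$, (8) and induction give

$$N(h_pf)\le216\Delta^2\ell+b(Y)+\Lambda\,\frac{\sum_{p'}w_{p'}\|\iota_{p,p'}h_{p'}h_pf\|_2^2}{\|h_pf\|_2^2}.\tag{11}$$

The numbers $\nu(p)=w_p\|h_pf\|_2^2/\lambda$ form a probability distribution on at most $|D|^2$ pairs, so its entropy is at most $\ell$. Since $\|h_pf\|_1\le2\|f\|_1$ and $\|h_pf\|_2^2\ge\nu(p)/6$,

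$$N(f)\le\log(2\sqrt6)+\tfrac12\log\frac1{\nu(p)}+N(h_pf).$$

Average over $\nu$ and apply (11) and (10). We obtain

$$N(f)\le220\Delta^2\ell+b(Y)+\Lambda(\lambda-1/6)\le\Lambda\lambda+b(Y).\qquad∎$$

**Proof of Theorem 2.** Let $g_s$ be the density of the chain after $s$ steps, so that $\|g_s\|_1=1$. Put $\vartheta=1/(2\Gamma\Delta|D|)$. Since $0\le P\le I$, (7) gives

$$\|g_{s+1}\|_2^2\le\langle g_s,Pg_s\rangle\le\|g_s\|_2^2\,\big(1-\vartheta\lambda(g_s)\big).$$

By Lemma 9, $N(g_{s+1})\le(1-\vartheta/(2\Lambda))N(g_s)$. Initially $N(g_0)\le|D|\log|D|$. Hence $\|g_s\|_2\le e$ after

$$O\big(\Lambda\vartheta^{-1}\log|D|\big)=O(\Delta^3|D|\log^2|D|)$$

steps. By Theorem 1, another $O(|D|\log(1/\varepsilon))$ steps give $\|g_s-1\|_2\le\varepsilon$. ∎

**Proof of Corollary 1.** NuDHy-JOINT chooses a direction having $n$ edges with probability $n/|D|$, and a side with probability $1/2$. It then chooses uniformly among at most $\binom n2$ pairs, and uniformly among the $\delta_p^2$ swaps of that pair. We take it to stay put when there is nothing to choose.

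Each pair is thus chosen with probability at least $|D|^{-2}$. The lazy transition matrix $P'$ satisfies

$$I-P'\ge\frac1{2|D|^2}\sum_p\frac{L_p}{\delta_p^2}\ge\frac{H_{\rm row}+H_{\rm col}}{\Delta|D|^2}\ge\frac{\mathcal H}{\Delta|D|^2}.$$

The relaxation bound follows from (3) and Lemma 6. The mixing bound follows from the preceding proof with $\vartheta=1/(\Delta|D|^2)$. ∎

## C Lower Bounds

**Proof of Proposition 1.** (i) By symmetry, each entry of the block $A\times B$ is one with probability $T(A,B)/(m_Am_B)$. The sum in the statement is therefore the sum of the variances of all entries. A step changes at most four entries, so their Dirichlet forms sum to at most $2$. Apply the Poincaré inequality to each entry and add.

(ii) Take nodes $a,a',b,b',z$ and $m\ge3$ hyperedges with tail $\{z\}$. Two have heads $\{a,b\}$ and $\{a',b'\}$, and the others have head $\{b,b'\}$. Add one hyperedge with head $\{z\}$ and tail $\{a,b\}$. The five nodes have distinct types, $\Delta=2$, and $|D|=3m+3$. The JOINT fixes every tail and the added hyperedge.

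Let $\mathcal U$ be the set of states in which $\{a,b\}$ is a head. Exchanging $b$ and $b'$ in all heads maps $\mathcal U$ bijectively to a disjoint subset of the ensemble, so $\pi(\mathcal U)\le1/2$.

Every state of $\mathcal U$ has the two exceptional heads $\{a,b\}$ and $\{a',b'\}$. A swap between one of these and a head $\{b,b'\}$ merely exchanges the two heads. To leave $\mathcal U$, the chain must therefore select both exceptional hyperedges.

Under $\pi(\cdot\mid\mathcal U)$, these form a uniform pair among $\binom m2$. A state-independent rule selects them with probability at most $\binom m2^{-1}$. A uniform choice of two edges selects one edge from each exceptional head with probability $4/\binom{|D|}2\le\binom m2^{-1}$.

The bottleneck ratio $\phi$ of each chain is thus at most $\binom m2^{-1}$. The standard inequalities $t_{\rm rel}\ge1/(2\phi)$ and $t_{\rm mix}(1/4)\ge1/(4\phi)$ [21] complete the proof. ∎
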